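# Decision Trees for Drifting Data Streams: A Fourth-Root Law for the McDiarmid Split Test

Claude

*Autonomous unpublished manuscript*

**Abstract**—The McDiarmid tree splits a leaf once the best attribute leads the second best by more than a threshold. The threshold has error probability $\delta$ for one pair of attributes at one sample size, provided that the examples are independent. They need not be identically distributed. The algorithm, however, lets the data choose the pair among $d$ attributes and repeats the test up to $N$ times. We ask how many comparisons it really has to pay for. If the stream drifts by $V$ in total variation, the answer is $\min\{d,\,1+\sqrt V N^{1/4},\,\sqrt N\}$, up to logarithmic factors. Thus a single change of concept can cost $N^{1/4}$ comparisons, while no drift and no number of attributes can cost more than $\sqrt N$. The upper bound covers information gain, Gini gain and accuracy gain. The lower bound matches it for accuracy gain, and gives the same number of comparisons for the other two measures with thresholds proportional to $n^{-1/2}$. We also give a split rule that finds the required correction without knowing $V$.

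**Index Terms**—Data streams, decision trees, McDiarmid's bound, concept drift, multiple comparisons

## 1 Introduction

### 1.1 Motivation and Results

A decision tree grown from a stream must choose each splitting attribute from finitely many examples. Domingos and Hulten [4] proposed to split once the two highest values of the split measure, computed from $n$ examples, differ by more than

$$\epsilon_n=C\sqrt{\frac{\ln(1/\delta)}{2n}}. \tag{1}$$

Rutkowski, Pietruczuk, Duda and Jaworski [14] derived valid coefficients $C$ from McDiarmid's inequality. Their theorems assume only independence, so they also apply to streams with concept drift. They conclude that, with probability $1-\delta$, the chosen attribute has the highest expected gain.

The theorems of [14] concern a pair of attributes and a sample size fixed in advance, whereas the algorithm chooses both from the data. A union bound repairs this at the price of a factor that grows at least linearly with the number $d$ of attributes. We determine the factor that is actually needed. For a leaf that receives $N$ examples whose distribution drifts by $V$ in total, put

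$$\kappa=\min\{d,\ 1+\sqrt V N^{1/4},\ \sqrt N\}. \tag{2}$$

With the numbers of classes and of attribute values held fixed, our results are as follows.

1. The probability of a wrong split is at most $\delta\kappa$ times a power of $\ln(dN/\delta)$. The bound with $\sqrt N$ in place of $\kappa$ holds with no dependence on $d$ at all (Theorem 1).
2. For accuracy gain this is sharp up to logarithmic factors, in all three ranges of (2). The same $\kappa$ appears in lower bounds for Gini gain and information gain. One abrupt change of concept suffices to produce the factor $N^{1/4}$ (Theorem 2).
3. The drift need not be known. A rule that counts how often the top of the observed ranking has moved is valid for every independent stream, and its correction adapts to $V$ (Theorem 3).

### 1.2 Split Measures and Drifting Streams

Consider one leaf. Its examples $X_1,\dots,X_N$ are independent, and $X_i$ has distribution $P_i$. An example consists of one of $K$ classes and the values of $d\ge2$ attributes, each with at most $m$ possible values. The attributes may depend on one another arbitrarily. Write $Z_n=(X_1,\dots,X_n)$. As in the variation budgets of [2], drift is measured by a sum of one-step changes:

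$$V_n=\sum_{i<n}\sup_A|P_{i+1}(A)-P_i(A)|,\qquad V=V_N. \tag{3}$$

A stationary stream has $V=0$, and a stream with one change of concept has $V\le1$.

We treat split measures that, for $n\le N$, have the form

$$G_a(Z_n)=G_0(Z_n)+\frac{C}{2n}S_a(n),\qquad S_a(n)=\max_{h\in\mathcal H_a}S_h(n),\qquad S_h(n)=\sum_{i\le n}h(X_i). \tag{4}$$

Here $G_0$ is the same for all attributes. The set $\mathcal H_a$ is a finite set of $[0,1]$-valued functions of the value $v$ of attribute $a$ and of the class $y$.

The usual measures have this form. Below, each $p_v$ ranges over the class frequency vectors of nonempty samples of size at most $N$.

- *Accuracy gain*, the decrease in misclassification error [9], [13]. Assign a class to each value $v$, and let $h$ indicate that this class is $y$. Then $C=2$.
- *Gini gain.* Take $h=1-\frac12\|e_y-p_v\|^2$, where $e_y$ is the $y$th unit vector. Then $C=4$. For the binary partitions of CART, allow at most two distinct vectors $p_v$.
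- *Information gain.* Take $h=1+\log_2p_v(y)/\log_2(eN)$ if $p_v(y)>0$, and $h=0$ otherwise. Then $C=2\log_2(eN)$. The empirical frequencies remain the maximizer, because adding one example raises $n$ times the weighted entropy by at most $\log_2(eN)$.

Throughout, $\delta\le0.01$ and $t=\sqrt{2\ln(1/\delta)}>3$. The test with threshold (1) *fires* for attribute $a$ at time $n$ when the lead of $a$ satisfies

$$L_a(n)=S_a(n)-\max_{b\ne a}S_b(n)>t\sqrt n. \tag{5}$$

We call $a$ *wrong* at time $n$ if $E[G_a(Z_n)]\le E[G_b(Z_n)]$ for some $b\neq a$. This is the negation of the conclusion drawn in [14], and it implies $E[L_a(n)]\le0$. Let $W$ be the event that the test fires for a wrong attribute at some time $n\le N$. The letter $c$ denotes positive constants, which may change from line to line and are absolute unless stated otherwise.

### 1.3 Split Tests and the Union Bound

Much of the work following [14] improves the coefficient in (1), or accounts for the bias between expected and population gains [3], [7], [9], [12], [13]. The guarantees known to us for the selected split rest on a union bound over candidates. De Rosa and Cesa-Bianchi [3] take one over attributes and times. Amoukou, Mishra and Veloso [1] handle repeated testing by anytime-valid methods. They allow dependent data and compare each candidate with the unsplit leaf, but they still divide the error level among the candidates. The certification times of the sequential rankings in [8] likewise contain the logarithm of the number of competitors. In the threshold (1), such a correction adds $\ln d$ to $\ln(1/\delta)$. We replace this term by $\ln\kappa$, up to iterated logarithms, and show that no further reduction is possible in general.

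At a single sample size, comparing the winner with the runner-up is known to need no correction in several models. This was shown by Gutmann and Maymin [5], by Hung and Fithian [6] for a class of exponential families, and by Sood [15] for Gaussian vectors with any covariance. Our Lemma 1 uses their idea of conditioning on the identity of the winner. Restricting attention to plausible winners, as we do in Appendix I, also underlies [16]. None of these papers considers repeated testing under drift, which is where the powers of $N$ in (2) arise.

Section 2 treats a single test. Sections 3 and 4 give the upper and lower bounds, and Section 5 gives the adaptive algorithm. Section 6 discusses limitations. The theorems are proved in the appendices.

## 2 McDiarmid's Inequality for the Leading Attribute

**McDiarmid's inequality [10].** Let $f$ be a function of $n$ independent variables that changes by at most $b$ when one variable is replaced. Then for $x\ge0$

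$$\Pr(f-E[f]\ge x)\le\exp\left(-\frac{2x^2}{nb^2}\right). \tag{6}$$

**Lemma 1.** *Let $T_1,\dots,T_d$ be functions of $n$ independent variables, each changing by at most $1$ when one variable is replaced. Put $L_a=T_a-\max_{b\ne a}T_b$. Then for $u\ge1$*

$$\Pr\big(L_a>u\sqrt n+(E[L_a])^+\text{ for some }a\big)\le450\,u^2e^{-u^2/2}. \tag{7}$$

**Proof.** Fix $a$ and put $f=L_a-(E[L_a])^+$. Then $E[f]\le0$, and (6) applies with $b=2$. Since $f\le2n$, we may assume $u<2\sqrt n$.

Let $Y_i$ be the conditional expectation of $f$ given the first $i$ variables. Let $\tau$ be the first $i$ with $Y_i\ge\sqrt n/u$. The event $f>u\sqrt n$ implies $\tau\le n$, and in that case

$$\sqrt n/u\le Y_\tau<\sqrt n/u+2.$$

Condition on $\tau\le n$ and on the first $\tau$ variables, and apply (6) to the remaining ones. The conditional probability of $f>u\sqrt n$ is at most

$$\exp\left(-\frac{\big((u\sqrt n-\sqrt n/u-2)^+\big)^2}{2n}\right)\le e^{5-u^2/2}.$$

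The conditional probability of $f>0$ is at least $1-e^{-1/(2u^2)}\ge1/(3u^2)$. Hence

$$\Pr(f>u\sqrt n)\le3e^5u^2e^{-u^2/2}\Pr(L_a>0).$$

The events $L_a>0$ are disjoint, so summing over $a$ gives (7). □

## 3 Upper Bound for the Probability of a Wrong Split

Define

$$\Lambda=2\ln(dN/\delta)+mK. \tag{8}$$

**Theorem 1.** *For every independent stream and every split measure of the form (4),*

$$\Pr(W)\le c\,\delta\,t^3\sqrt N, \tag{9}$$

$$\Pr(W)\le c\,\delta\,\Lambda^4\big(1+\sqrt VN^{1/4}\big), \tag{10}$$

$$\Pr(W)\le\delta\,d\,(c\Lambda)^{mK+3}. \tag{11}$$

**Proof.** See Appendix I. □

The fourth root has an informal explanation. By Lemma 1, the test gets essentially one chance to err while the top of the ranking stands still. It gets a new chance when new attributes rise to the top by more than the noise level $\sqrt N$. The expected scores have a nearly convex upper envelope, whose slope changes by $O(V)$ in total. If $k$ groups of attributes take turns at the top, a typical turn lasts $N/k$ steps and uses a slope change of $V/k$. The resulting advantage $NV/k^2$ exceeds $\sqrt N$ only for $k\le\sqrt VN^{1/4}$.

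**Corollary 1.** *Fix $m$ and $K$, and let $\beta\le0.01$. Then $\Pr(W)\le\beta$ for all streams with drift at most $V$, for a choice of $\delta$ with*

$$\ln(1/\delta)=\ln(\kappa/\beta)+O(\ln\ln(dN/\beta)).$$

**Proof.** Theorem 1 gives $\Pr(W)\le\delta\kappa(c\Lambda)^{mK+4}$. Take $\delta=\beta\kappa^{-1}(c'\ln(dN/\beta))^{-mK-4}$, with $c'$ large in terms of $m$ and $K$. □

**Example 1.** Suppose that there are $d=N^2$ attributes. A union bound over them adds at least $2\ln N$ to $\ln(1/\beta)$. Up to iterated logarithms, it suffices to add $\frac12\ln N$ under arbitrary drift, and $\frac14\ln N$ if the concept changes a bounded number of times. A drift of $V\le N^{-1/2}$ costs only the iterated logarithms.

## 4 Lower Bound for the Probability of a Wrong Split

**Theorem 2.** *Let $d\ge2$ and $V\ge0$. Let $N$ be sufficiently large, with $\ln(1/\delta)\le N^{1/5}$, and put $\lambda=\ln(N/\delta)$.*

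*(a) For accuracy gain, there is a stream with three classes and at most $d$ three-valued attributes for which*

$$\Pr(W)\ge c\min\{1,\ \delta\kappa/\lambda^2\}. \tag{12}$$

*(b) Let the threshold (1), with any fixed $C\ge1$, be applied to Gini gain or information gain. There is a stream with two classes and at most $d$ binary attributes for which*

$$\Pr(W)\ge c\min\{1,\ \delta^{5C^2}\kappa/\lambda^2\}. \tag{13}$$

*In (b), $c$ and the least admissible $N$ depend on $C$. In both cases the examples are independent, the drift is at most $V$, and the distribution changes at most $\max\{1,V\}$ times. Every firing is wrong, so the bounds apply to the first split made.*

**Proof.** See Appendix II. □

**Corollary 2.** *Let $N$ be large, let $\beta$ be smaller than a suitable absolute constant, and let $\ln(1/\beta)\le N^{1/6}$. Suppose that the test for accuracy gain has $\Pr(W)\le\beta$ on all streams with $m=K=3$, at most $d$ attributes and drift at most $V$. Then*

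$$\ln(1/\delta)\ge\ln(\kappa/\beta)-O(\ln\ln(N/\beta)).$$

**Proof.** If $\delta\le\beta/\kappa$, there is nothing to prove. Otherwise $\ln(1/\delta)\le N^{1/5}$ and $\lambda\le\ln(N^2/\beta)$, and (12) gives $c\delta\kappa/\lambda^2\le\beta$. □

**Example 2.** Let $d$ lie between $\sqrt N$ and a fixed power of $N$, and fix a small $\beta$. By Corollaries 1 and 2, the least valid value of $\ln(1/\delta)$ for accuracy gain is $\frac12\ln N+O(\ln\ln N)$ under arbitrary drift. It is $\frac14\ln N+O(\ln\ln N)$ when the concept may change once.

**Remark.** The streams in Theorem 2 consist of pairs of exactly tied attributes, but exact ties are not essential. With probability $\theta$, independently for each example, overwrite the second attribute of every pair by a fixed value. This does not increase the drift.

For $n\ge2$, the difference of the expected gains within a pair is a polynomial in $\theta$ that is nonzero at $\theta=1$. It therefore has a constant nonzero sign for all small $\theta>0$. At $\theta=0$, the two members of a pair are equally likely to receive the first split at any given time. By continuity, for small $\theta>0$ the first split is made on a *strictly worse* attribute with probability at least a third of the bound (12) or (13).

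## 5 The Adaptive McDiarmid Tree Algorithm

Corollary 1 requires a bound on the drift. The algorithm below replaces it by an observed quantity.

Divide time into *epochs* $[B,2B)$, for $B=1,2,4,\dots$. Within an epoch put

$$R=\sqrt{2\Lambda B},\qquad\eta=\frac1{90}\sqrt{B/\Lambda}. \tag{14}$$

An interval $I$ of integers is *short* if it lies in one epoch and $\max I-\min I\le\eta^2/\Lambda$.

Let $y=(y_h(n))$ be a family of sequences indexed by $h\in\bigcup_a\mathcal H_a$. Its *deficits* are

$$D^y_h(n)=\max_gy_g(n)-y_h(n).$$

A short interval is *$(i,j)$-quiet for $y$* if every sequence $\min\{D_h^y,\,iR\}$ oscillates on it by at most $j\eta$. Oscillation means maximum minus minimum.

Single points are quiet, and so are subintervals of quiet intervals. Hence the greedy partition from left to right covers every prefix $\{1,\dots,n\}$ by the least possible number of quiet intervals. Denote this number by $J_n^y(i,j)$.

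The algorithm computes it for the observed family $S=(S_h(n))$, and replaces $t$ in (5) by

$$s_n=\sqrt{2\ln\frac{5000\,\Lambda^2J_n^S(6,4)}{\delta}}. \tag{15}$$

**TABLE 1. The Adaptive Split Rule at One Leaf**

```
Inputs: a split measure of the form (4), a horizon N, a level δ.

Let J = 0 and let I be empty.
For n = 1, ..., N
    Read X_n and update the sums S_h.
    If n > 1 and I ∪ {n} is (6,4)-quiet for S, add n to I.
    Otherwise let I = {n} and increase J by one.
    Compute s_n from (15), using J.
    If some attribute a has L_a(n) > s_n √n, split on a and stop.
```

Besides the sums $S_h$, the rule stores only the running minimum and maximum on $I$ of each clipped deficit.

**Theorem 3.** *For every independent stream, with probability at least $1-\delta$, the rule of Table 1 makes no wrong split, and for all $n\le N$*

$$\frac{s_n^2}{2}\le\ln\frac1\delta+\ln\Big(1+\min\{\sqrt{V_n}\,n^{1/4},\sqrt n\}\Big)+5\ln\Lambda+c. \tag{16}$$

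**Proof.** See Appendix III. □

The term $d$ in (2) is attained by running in parallel the test calibrated by (11), which does not involve the drift.

## 6 Final Remarks

The split test pays for its candidates only as far as drift brings new ones to the top of the ranking, and (2) measures this effect.

Several limitations remain. The constants and logarithmic factors are large, so the improvement over a union bound is asymptotic, and we report no experiments. The bounds need not match when $\ln d$ is a power of $N$. For Gini gain they agree in $\kappa$ but not in the power of $\delta$. For information gain the upper bound uses a coefficient of order $\log N$, as in [14], whereas the lower bound concerns a fixed coefficient. Finally, Table 1 keeps a record for every function $h$. This is cheap for accuracy gain with few values and classes, but an efficient implementation for the other two measures is left open.

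## Appendix I: Proof of Theorem 1

### Proof of (9)

Group the times $n\le N$ by the value of $\lfloor t\sqrt n\rfloor$. There are at most $t\sqrt N$ groups. If $n_0$ is the first time in the group of $n$, then $\sqrt n-\sqrt{n_0}<1/t$, so $n-n_0\le3\sqrt{n_0}/t$.

Every score $S_a$ has increments in $[0,1]$. Thus $|L_a(n)-L_a(n_0)|\le3\sqrt{n_0}/t$ for every outcome. A wrong firing for $a$ at time $n$ therefore implies

$$L_a(n_0)-(E[L_a(n_0)])^+>(t-6/t)\sqrt{n_0}.$$

By Lemma 1 with $u=t-6/t\geq1$, each group contributes at most $450e^6t^2\delta$. This proves (9).

### A uniform bound on the noise

Write

$$\mu_h(n)=E[S_h(n)],\qquad \xi_h=S_h-\mu_h,\qquad M=\max_h\mu_h,\qquad D_h=D_h^\mu=M-\mu_h.$$

Let $\Omega$ be the event that

$$|\xi_h(n)-\xi_h(n')|\le\sqrt{\Lambda(n-n')}\qquad(0\le n'<n\le N) \tag{17}$$

for every attribute and every $[0,1]$-valued function $h$ of its value and the class. By convexity it suffices to check indicator functions. By taking complements it suffices to check upper deviations. So (6) and (8) give

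$$\Pr(\Omega^c)\le d\,2^{mK}N^2e^{-2\Lambda}\le\delta^2e^{-\Lambda}. \tag{18}$$

Since $Ne^{-\Lambda/2}\le\delta$, it follows that $3N\Pr(\Omega^c)\le\eta$ in every epoch. On $\Omega$, each $\xi_h$ is bounded in absolute value by $R$ within an epoch, and oscillates by at most $\eta$ on a short interval.

### Counting quiet intervals

**Lemma 2.** *For every $n\le N$,*

$$J_n^\mu(8,1)\le c\Lambda^3\Big(1+\min\{\sqrt{V_n}\,n^{1/4},\sqrt n\}\Big).$$

**Proof.** Only $P_1,\dots,P_n$ matter, so set $P_i=P_n$ for all $i>n$. Let $v_i$ be the $i$th summand in (3), and write $\Delta^2F(i)=F(i+1)-2F(i)+F(i-1)$.

*Step 1: the deficits bend little.* We have $|\Delta^2\mu_h(i)|\le v_i$ for all $h$. Choosing $h$ with $\mu_h(i)=M(i)$ shows that $\Delta^2M(i)\ge-v_i$. Moreover, for every $k$,

$$\sum_{i=1}^k\Delta^2M(i)=M(k+1)-M(k)-M(1)\le\max_hE[h(X_{k+1})]-\max_hE[h(X_1)]\le V_n.$$

Hence $\sum_i|\Delta^2M(i)|\le3V_n$. With $w_i=v_i+|\Delta^2M(i)|$ we obtain

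$$|\Delta^2D_h(i)|\le w_i\ \text{ for all }h,\qquad\sum_iw_i\le4V_n. \tag{19}$$

*Step 2: small deficits move slowly.* This step is a discrete form of Landau's classical inequality between a function and its first two derivatives. Fix an epoch $[B,2B)$, put $\rho=8R$, and take an integer $1\le\ell\le B$. For $i$ in the epoch let

$$\bar w_i=\sum_{j=i-\ell+1}^{i+\ell}w_j.$$

Suppose that $\min\{D_h,\rho\}$ changes between times $i$ and $i+1$, and put $z=D_h(i+1)-D_h(i)$. If $z>0$, then $D_h(i)<\rho$, and (19) gives

$$0\le D_h(i-\ell)\le\rho-\ell(z-\bar w_i).$$

If $z<0$, then $D_h(i+1)<\rho$, and

$$0\le D_h(i+1+\ell)\le\rho+\ell(z+\bar w_i).$$

In both cases $|z|\le\rho/\ell+\bar w_i$. Also $|z|\le1$.

Let $\mathcal L$ be the length, in the maximum norm, of the path of the vector $(\min\{D_h,\rho\})_h$ over the epoch. Summing over $i$ gives

$$\mathcal L\le\min\{B,\ B\rho/\ell+8\ell V_n\}.$$

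If $V_n\le B\rho$, take $\ell=\min\{B,\lfloor\sqrt{B\rho/V_n}\rfloor\}$, with $\ell=B$ when $V_n=0$. Otherwise $B\le\sqrt{B\rho V_n}$. In either case

$$\mathcal L\le\min\{B,\ \rho+10\sqrt{B\rho V_n}\}. \tag{20}$$

*Step 3: the count.* Take a greedy interval that is not the last in its epoch, and extend it by the next point. The extended interval has diameter above $\eta^2/\Lambda$ or path length above $\eta$. Extended intervals overlap only at endpoints. By (14) and (20), the number of intervals in the epoch is therefore at most

$$1+\frac{B\Lambda}{\eta^2}+\frac{\mathcal L}{\eta}\le c\Lambda^2+c\Lambda^{3/4}\min\{\sqrt{V_n}B^{1/4},\sqrt B\}.$$

There are at most $\Lambda$ epochs with $B\le n$, and the lemma follows. □

### The cost of one quiet interval

**Lemma 3.** *Let $I$ be $(4,10)$-quiet for $\mu$, and let $3\le s\le2\sqrt\Lambda$. Consider the event that $\Omega$ holds and $L_a(n)>s\sqrt n$ for some $n\in I$ and some $a$ that is wrong at $n$. Its probability is at most $5000\Lambda e^{-s^2/2}$.*

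**Proof.** Put $n_0=\min I$ and define the clipped scores

$$T_a(n)=\max\{S_a(n)-M(n),\,-3R\}.$$

They change by at most $1$ when an example is replaced, and by at most $1$ per time step. Let $L_a'=T_a-\max_{b\ne a}T_b$. On $\Omega$ we have $|\xi_h|\le R$, so

$$T_a=\max\Big\{-3R,\ \max_{h\in\mathcal H_a}\big(\xi_h-\min\{D_h,4R\}\big)\Big\}.$$

Thus, on $\Omega$, each $T_a$ oscillates on $I$ by at most $11\eta$, and each $L'_a$ by at most $22\eta$.

Take an outcome in the event of the lemma, with its $n$ and $a$. Since $a$ leads, $S_a(n)\ge M(n)-R$. Since also $2R>s\sqrt n$, clipping leaves $L_a'(n)>s\sqrt n$. Therefore

$$L_a'(n_0)>s\sqrt{n_0}-22\eta. \tag{21}$$

The same outcome shows that some $h\in\mathcal H_a$ has $D_h(n)\le2R$. This is a nonrandom fact, and it implies that $T_a(n)=S_a(n)-M(n)$ on all of $\Omega$. Off $\Omega$ the two sides differ by at most $N$.

Choose $b\ne a$ with $E[S_b(n)]\ge E[S_a(n)]$. As $T_b\ge S_b-M$ always,

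$$E[L_a'(n)]\le E[T_a(n)-T_b(n)]\le N\Pr(\Omega^c).$$

Off $\Omega$ we have $|L'_a(n)-L'_a(n_0)|\le2N$. Consequently

$$E[L_a'(n_0)]\le22\eta+3N\Pr(\Omega^c)\le23\eta. \tag{22}$$

By (14), $45\eta\le\sqrt{n_0}/s$. So (21) and (22) place the outcome in the event of Lemma 1 for the scores $T_a(n_0)$, with $u=s-1/s$. That event has probability at most $450e\,s^2e^{-s^2/2}\le5000\Lambda e^{-s^2/2}$. □

### Proof of (10)

An $(8,1)$-quiet interval is also $(4,10)$-quiet, and $3<t\le\sqrt\Lambda$. By Lemma 3,

$$\Pr(W)\le\Pr(\Omega^c)+5000\Lambda\delta\,J_N^\mu(8,1).$$

Now apply (18) and Lemma 2.

### Proof of (11)

A wrong firing at time $n$ implies that some attribute $a$ satisfies

$$|S_a(n)-E[S_a(n)]|>t\sqrt n/2. \tag{23}$$

Cover $\{1,\dots,N\}$ by at most $c\Lambda^3$ short intervals. Fix one such interval $I$ and one attribute $a$.

On $\Omega$, the centered value-by-class table of counts of $a$ at time $\min I$ lies in an $\ell_1$-ball of radius $2R$, in dimension at most $mK$. By the usual volume argument, this ball can be divided into at most $(1+8R/\eta)^{mK}\le(c\Lambda)^{mK}$ parts of diameter at most $\eta$. Two outcomes of $\Omega$ whose tables fall in the same part have values of $S_a(n)$ within $3\eta$ of each other, for every $n\in I$.

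Suppose that a part contains an outcome of $\Omega$ satisfying (23) at some $n\in I$, and fix one such $n$. All outcomes of $\Omega$ in this part then deviate by more than $t\sqrt n/2-3\eta$ at this fixed time. By (6), their total probability is at most $2\delta e^{6t\eta/\sqrt n}\le3\delta$. Summing over parts, intervals and attributes, and adding $\Pr(\Omega^c)$, gives (11). □

## Appendix II: Proof of Theorem 2

In case (a) put $K=3$, $q=1/2$, $\gamma=1$ and $\omega=1$. In case (b) put $K=2$, $q=3/4$, $\gamma=5C^2$ and $\omega=3C/2$. Constants may depend on $C$.

**Parameters.** Let

$$\Gamma=\sqrt{2(\gamma+3)\lambda N},\qquad\alpha=\frac{\min\{V,1\}}{t^2},\qquad Q=\frac{\alpha N}{16\Gamma}.$$

Since $t^2\le2\lambda$, we have $Q\ge c\min\{V,1\}\sqrt N/\lambda^{3/2}$. If $Q\ge1$, put

$$\nu=\big\lfloor\min\{\max\{1,V\},\,Q,\,d/2\}\big\rfloor,\qquad r=\big\lfloor\min\{\sqrt{Q/\nu},\,d/(2\nu)\}\big\rfloor,\qquad k=\nu r.$$

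Then $\nu,r\ge1$, $2k\le d$ and $k\le\nu r^2\le Q\le\sqrt N$. Also

$$k\ge\tfrac13\min\big\{\sqrt{Q\max\{1,V\}},\ Q,\ d/2\big\}.$$

Considering $V<1$ and $V\ge1$ separately, and using $k\geq1$, we obtain

$$k\ge c\kappa/\lambda^{3/2}. \tag{24}$$

If $Q<1$, then $\kappa\le c\lambda^{3/2}$. In that case take $k=1$ and reset $\alpha=0$. Then (24) still holds, the stream below is stationary, and no schedule is needed.

**The stream.** There are $k$ pairs of attributes $j^+,j^-$. The class is uniform on its $K$ values. An attribute is either *correct*, meaning equal to the class, or takes one of the other values uniformly and independently. Which attributes are correct is decided independently of the class, as follows.

- With probability $\alpha$, example $i$ is *informative*. Independently for each $j$, both members of pair $j$ are then correct with probability $\pi_j(i)$, and otherwise both are incorrect.
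- Otherwise, independently for each $j$, only $j^+$ is correct with probability $1-q$, only $j^-$ with probability $1-q$, and both with probability $2q-1$.

The members of a pair are exchangeable, so every attribute is wrong at every time.

**The schedule.** Put $n_0=\lceil N/2\rceil$ and $\ell=\lfloor N/(4k)\rfloor\ge N/(8k)$. The first $n_0$ examples form phase $0$. They are followed by $k$ slots of length $2\ell$, with midpoints $n_j=n_0+(2j-1)\ell$. The slots are grouped into phases $1,\dots,\nu$ of $r$ slots each, and the last phase is continued up to time $N$.

If slot $j$ is the $e$th slot of its phase, put $\sigma_j=e/(r+1)$. Define a reference path $F$ by $F(n_0)=n_0$, with increments $\sigma_j$ during slot $j$.

In phases $1,\dots,\nu$, let $\pi_j$ equal $1$ before the phase containing slot $j$, $\sigma_j$ during that phase, and $0$ after it. Write $F_j(n)=\sum_{i\le n}\pi_j(i)$. In phase $0$, let $\pi_j$ be the constant for which $F_j(n_j)=F(n_j)$.

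The increments of $F_j$ exceed those of $F$ by at least $1/(r+1)$ in the slots before slot $j$. They equal those of $F$ in slot $j$, and fall short by at least $1/(r+1)$ in later slots. In particular $F_j(n_0)\in[n_0-2\ell k,\,n_0]\subset[0,n_0]$, so the constant in phase $0$ is a probability. It also follows that

$$\alpha\big(F_j(n_j)-F_{j'}(n_j)\big)\ge\frac{\alpha\ell}{r+1}\ge\frac{\alpha N}{16\nu r^2}\ge\Gamma\qquad(j'\ne j). \tag{25}$$

The distribution changes at most $\nu$ times, each time by at most $\alpha$. The drift is therefore at most $\nu\alpha\le V$.

**When the test fires.** Let $A_a(n)$ be the number of examples up to time $n$ on which $a$ is correct. Then $E[A_{j^\pm}(n)]=(1-\alpha)qn+\alpha F_j(n)$.

Let $\Omega'$ be the event that all these counts, and all entries of the value-by-class tables, stay within $\Gamma/2$ of their means at all times. By (6),

$$\Pr(\Omega'^c)\le20N^2e^{-(\gamma+3)\lambda}\le20\delta^\gamma/N^2. \tag{26}$$

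Let $\mathcal E_j$ be the event

$$A_{j^+}(n_j)-A_{j^-}(n_j)>\omega t\sqrt{n_j}.$$

On $\Omega'$, by (25), no attribute outside pair $j$ has a count above $A_{j^-}(n_j)$ at time $n_j$. So on $\Omega'\cap\mathcal E_j$ the count of $j^+$ exceeds all others by more than $\omega t\sqrt{n_j}$. We check that the test then fires, using $\Gamma=o(N)$ and $\alpha\le1/9$.

In case (a), each diagonal entry of a table at time $n$ has mean at least $8n/54$, and each other entry has mean at most $5n/54$. On $\Omega'$ and for $n\ge N/2$, the majority class at each value is therefore that value. Hence $S_a(n)=A_a(n)$, and (5) holds.

In case (b), describe a table of frequencies by

$$\hat q=\hat p_{00}+\hat p_{11},\qquad x_1=\hat p_{00}-\hat p_{11},\qquad x_2=\hat p_{01}-\hat p_{10}.$$

On $\Omega'$ and for $n\ge N/2$, we have $\hat q\in[0.6,0.8]$ and $x_1^2+x_2^2=O(\lambda/N)$. In this region the gain is smooth and invariant under $(x_1,x_2)\mapsto(-x_1,-x_2)$. It therefore equals $g(\hat q)+O(\lambda/N)$, where

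- $g(x)=2(x-\frac12)^2$ for Gini gain;
- $g(x)=1+x\log_2x+(1-x)\log_2(1-x)$ for information gain.

Both have $g'\ge0.4$ on $[0.6,0.8]$. The lead in gain thus exceeds $0.6\,Ct/\sqrt{n_j}-O(\lambda/N)$. For large $N$ this is more than $\epsilon_{n_j}=0.5\,Ct/\sqrt{n_j}$.

**The probability of firing.** We use Cramér's theorem [11, Ch. VIII]. For a sum of $n$ independent copies of a bounded centered variable with variance $\sigma^2>0$, the probability of exceeding $x\sigma\sqrt n$ is $1+o(1)$ times the standard normal tail at $x$, uniformly for $0\le x=o(n^{1/6})$.

By Markov's inequality, with probability at least $1/2$ there are at most $2N/t^2$ informative examples. Condition on any such set of informative positions. The events $\mathcal E_1,\dots,\mathcal E_k$ are then independent.

The difference in $\mathcal E_j$ is a sum of at least $n_j(1-4/t^2)$ independent symmetric steps, each of variance $2(1-q)$. Its standardized threshold $x$ satisfies

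$$x^2\le\frac{\omega^2(t^2+8)}{2(1-q)}\le\gamma(t^2+8).$$

Since $t=O(N^{1/10})$, each $\mathcal E_j$ has conditional probability at least $p=c\delta^\gamma/t$. Hence

$$\Pr\Big(\bigcup_j\mathcal E_j\Big)\ge\tfrac12\big(1-(1-p)^k\big)\ge\tfrac14\min\{1,kp\}.$$

For large $N$ the bound (26) is at most $p/8$, so $\Pr(W)\ge\frac18\min\{1,kp\}$. Together with (24) and $t\le\sqrt{2\lambda}$, this gives (12) and (13). □

## Appendix III: Proof of Theorem 3

We keep the notation of Appendix I.

**Lemma 4.** *On $\Omega$, an interval that is $(i+2,j)$-quiet for one of the families $\mu$ and $S$ is $(i,2j+2)$-quiet for the other.*

**Proof.** Call the first family $y$ and the other $y'=y+\zeta$, where $\zeta=\pm\xi$. Since $|\zeta_h|\le R$,

$$U_h:=\max\{y'_h-\max_gy_g,\ -(i+1)R\}=\max\big\{\zeta_h-\min\{D^y_h,(i+2)R\},\ -(i+1)R\big\}.$$

So each $U_h$ oscillates by at most $(j+1)\eta$, and the same holds for

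$$U^*=\max_hU_h=\max_gy'_g-\max_gy_g.$$

Because $U^*\ge-R$, we have $\min\{D_h^{y'},iR\}=\min\{U^*-U_h,\,iR\}$. This oscillates by at most $(2j+2)\eta$. □

Applying Lemma 4 twice shows that, on $\Omega$ and for all $n\le N$,

$$J_n^\mu(4,10)\le J_n^S(6,4)\le J_n^\mu(8,1). \tag{27}$$

The second inequality and Lemma 2 give (16).

Let $I_1,I_2,\dots$ be the greedy partition into $(4,10)$-quiet intervals for $\mu$. This partition is not random. On $\Omega$, the first inequality in (27) shows that for $n\in I_j$

$$s_n\ge s^{(j)}:=\sqrt{2\ln(5000\Lambda^2j/\delta)}.$$

Since $j\le N$ and $\Lambda\ge10$, we have $3\le s^{(j)}\le2\sqrt\Lambda$. By Lemma 3, the probability that $\Omega$ holds and a wrong split is made in $I_j$ is at most $\delta/(\Lambda j)$. The total probability of failure is therefore at most

$$\Pr(\Omega^c)+\frac{\delta(1+\ln N)}{\Lambda}\le\delta.\qquad\square$$
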